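\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}

\title{The Exact Cost of Unknown Means\\ in Fixed-Budget Change Point Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner has $T$ noisy queries with which to locate, to within $\eta$, the jump of a step function on $[0,1]$ whose two values are unknown. Lazzaro and Pike-Burke determined the optimal failure probability up to constants in the exponent. We show how far their bounds can be improved when the jump $\Delta$ is small relative to the noise level $\sigma$. Failure probability $\delta$ requires a budget of
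\[
(1-o(1))\,\frac{8\sigma^2}{\Delta^2}\Big(\sqrt{\log(1/\delta)}+\sqrt{\log(1/\eta\delta)}\Big)^2,
\]
and we construct a policy, tuned to $\Delta$ and $\sigma$, which attains this whenever $\delta\ge\eta^{1/3}$. This gives the exact error exponent from the critical budget up to three times that budget. The exponent is strictly smaller than the one available with known means. For all smaller $\delta$, our bounds on the budget are within $9\%$ of each other. We also prove that no single policy is optimal for all $\Delta$.
\end{abstract}

\section{Introduction}
Many experiments are run to find the setting at which a system switches behaviour, such as the load at which a queue saturates \citep{lan}. The mean response on either side of the switch is rarely known beforehand. The same samples must therefore teach the experimenter both what the two sides look like and where they meet.

\citet{lpb} formalised this as the piecewise constant bandit problem, with jump $\Delta$, noise level $\sigma$, tolerance $\eta$ and budget $T$. Their algorithm SHB fails with probability at most $\exp(-\Delta^2T/600\sigma^2+13\log(1/2\eta))$. They also show that, for large budgets, the minimax failure probability is at least of order $\exp(-\Delta^2T/2\sigma^2+\frac12\log(1/\eta))$. To compare these bounds, write
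\begin{equation}\label{eq:beta}
T=\beta\cdot\frac{8\sigma^2}{\Delta^2}\log(1/\eta)
\end{equation}
and express the failure probability as a power of $\eta$. For $\beta>1$ their results place the optimal power between $\beta/75-13$ and $4\beta-1/2$. This gives no guarantee for $\beta\le975$. It also leaves open whether the unknown means cost anything, since their lower bounds remain valid when the means are known.

We make four contributions.
\textbf{(i)} We prove a non-asymptotic lower bound which uses the unknown means. It caps the power at $(\beta-1)^2/4\beta$ for every $\beta>1$.
\textbf{(ii)} Our main result is a policy that attains this power for $1<\beta\le3$ as $\Delta/\sigma\to0$. With known means, the larger power $(\sqrt\beta-1)^2$ is attainable on this range.
\textbf{(iii)} For $\beta>3$ we do not obtain the exact power, but we determine the optimal budget to within $9\%$.
\textbf{(iv)} Our policy is tuned to $\Delta$, and we show that this is necessary. A policy which succeeds for $\beta$ close to $1$ is suboptimal for larger jumps.

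\section{Related Work}
\textbf{Change Points Under Bandit Feedback}\quad
Multi-stage estimators of a jump were analysed by \citet{hall} and \citet{lan}. The closest work to ours is \citet{lpb}. Subsequently, \citet{lpb2} found the optimal expected sample size at fixed confidence, for a fixed grid and $\delta\to0$. \citet{graf} obtained rates for several change points in a continuum, using SHB as a subroutine. These results do not give a sharp fixed-budget trade-off between $\eta$ and $\delta$.

\noindent\textbf{Noisy Binary Search}\quad
When the two response distributions are known, one can query the posterior median \citep{horstein,bz}. The sharp coefficient of $\log(1/\eta)$ is then the inverse of a channel capacity. \citet{dlu} and \citet{gretta} attain it, with unspecified constants in the terms involving $\delta$. All of these methods compare observations with a known threshold. Our multiplicative update and our randomisation between the ends of a cell are adapted from \citet{bz}.

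\noindent\textbf{Error Exponents}\quad
The power $(\sqrt\beta-1)^2$ is the classical exponent of a very noisy channel above its critical rate, and our decoding step is a form of the random coding bound \citep{gallager}. Our lower bound is a hypothesis testing converse in the manner of \citet{ppv}. It is related to the problem of telling a codeword from a special message or from pure noise \citep{borade,merhav}. We keep a penalty for each candidate location, as in search with lies \citep{rivest}. We choose queries by the root-finding form of approachability known as defensive forecasting \citep{blackwell,vovk}. The new part of the upper bound is a scheme for reusing old search samples to measure the means, together with its analysis in Lemma~\ref{lem:delay}.

\section{Problem Setting}
We use the model of \citet{lpb}. In round $t\le T$ the learner plays $x_t\in[0,1]$ and observes $y_t=f(x_t)+\epsilon_t$. Here $f=\mu_1$ on $[0,x^*]$ and $f=\mu_2$ on $(x^*,1]$, with $x^*\in[0,1)$. The noise is i.i.d., centred and $\sigma^2$ sub-Gaussian. Let $V(\Delta,\sigma)$ be the set of such environments with $|\mu_1-\mu_2|=\Delta$. Given $\eta\in(0,1/2)$, the learner returns $\hat x_T$, and the failure event is $F=\{|\hat x_T-x^*|\ge\eta\}$.

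Let $T^*(\eta,\delta)$ be the least budget for which some policy has $\Prob_v(F)\le\delta$ for all $v\in V(\Delta,\sigma)$. As in the minimax bounds of \citet{lpb}, the policy may depend on $\Delta$ and $\sigma$. It may also be randomised. It does not know $\mu_1$, $\mu_2$, the direction of the jump or the law of the noise. We write
\[
\gamma=\frac{\Delta^2}{8\sigma^2},\qquad L_\eta=\log\frac1\eta,\qquad L_\delta=\log\frac1\delta,\qquad
T_0(\eta,\delta)=\frac{\big(\sqrt{L_\delta}+\sqrt{L_\delta+L_\eta}\big)^2}{\gamma}.
\]
The notation $o(1)$ refers to $\eta\to0$ and $\Delta/\sigma\to0$, at arbitrary relative speeds. For a tuning parameter $\theta\in(0,1/2]$ we put $\lambda=1-\theta$ and $\rho=\theta/\lambda$.

\section{Moderate Budget}\label{sec:moderate}
When a search is running near full speed, its rewards look like noise around a constant. So do the rewards of a search which has lost the change point and samples on one side of it. To tell these apart, the learner needs reference samples whose side is known. SHB takes them at $0$ and $1$ in every phase, but such samples say nothing about $x^*$. Our algorithm, \textbf{Recycled Reference Search (RRS)}, uses old search samples as references once all surviving candidates agree on how to interpret them. It returns to $0$ and $1$ only when these run out.

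\paragraph{A continuous target.}
Divide $[0,1)$ into $K=\lfloor1/2\eta\rfloor+1$ cells $[\frac{k-1}K,\frac kK)$, and draw an independent uniform point $X_k$ from each. To \emph{query} $q\in[0,1]$ means to play the action $\#\{k:X_k<q\}/K$. Let $X$ be the point drawn from the cell containing $x^*$. The action exceeds $x^*$ exactly when $q>X$. Put $s(q,x)=1$ if $q>x$ and $s(q,x)=-1$ otherwise. After multiplying rewards by $2/(\mu_2-\mu_1)$, whose sign RRS estimates first, a query at $q$ returns
\begin{equation}\label{eq:model}
Y=z+s(q,X)+\xi .
\end{equation}
The offset $z\in\mathbb R$ is unknown and $\xi$ is $1/(2\gamma)$ sub-Gaussian. RRS maintains a positive weight function $p$ on $[0,1)$ and tries to make $p(X)$ large.

\paragraph{Blocks and groups.}
The budget is divided into $B$ blocks of $n=2\lfloor T/2B\rfloor$ rounds. A \emph{calibration block} queries $0$ and $1$ equally often. Its mean reward $w'$ estimates $z$.

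A \emph{search block} is given a level $w$, and steers its queries so as to keep the rewards centred at $w$. It updates $p$. For each $x$ it also returns a rounded estimate $w'(x)$ of $z$, computed as if $X=x$. Two points are in the same \emph{group} if their estimates have agreed in all search blocks so far. Groups are intervals.

Before a search block, each group is marked \emph{open} or \emph{closed}. A query inside a closed group is redirected to one of its two ends. The block reports an activity $A_G\ge0$ for each group, with $\sum_GA_G\le1$, which measures the attention that $G$ received. For each closed group it also reports $b_G\in[0,1]$, the fraction of a full jump observed between its ends. Appendix~\ref{app:block} defines the search block in full.

\paragraph{The reservoir.}
Reference information is summarised by a mass $m$ and a level $w$. \emph{Depositing} mass $m'$ at level $w'$ replaces $(m,w)$ by $\big(m+m',\frac{mw+m'w'}{m+m'}\big)$. Every search block uses up mass $\theta$.

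\paragraph{Counters.}
Each point has a \emph{penalty} $\Lambda$, a \emph{credit} $S$ and a \emph{debt} $W$, all initially zero. In a search block, their increments on the group $G$ are
\begin{equation}\label{eq:counters}
\begin{aligned}
\dot\Lambda&=\theta(1-A_G)+\sum_{H\text{ closed}}(\ind\{H=G\}-b_H)^2A_H,\qquad \dot S=\ind\{G\text{ open}\}A_G,\\
\dot W&=\ind\{G\text{ not spent}\}\,\rho A_G-\ind\{G\text{ closed}\}\Big(\frac{b_G^2}\theta+\frac{(1-b_G)^2}\lambda\Big)A_G .
\end{aligned}
\end{equation}
The \emph{delay} of a point after $i$ blocks is $d=i-\Lambda/\theta-S$. For an integer parameter $E$, a point is \emph{alive} if $\Lambda<E$, and \emph{spent} if $\lambda d\ge E+3/\theta$. All of these are constant on groups.

The penalty is evidence against a point, and the credit is progress in locating it. The delay is the time that achieved neither. Searching a group is wasted if the target turns out to be elsewhere, and the debt records this risk. Closing the group repays the debt by gathering evidence for or against it.

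\begin{algorithm}[t]
\caption{Recycled Reference Search (RRS)}
\begin{algorithmic}[1]
\State \textbf{Input:} $T,\eta,\Delta,\sigma,\theta$, integers $1\le E\le B$, and \texttt{closing} = True or False
\State $p\gets1$, $m\gets0$; the only group is $[0,1)$
\State Play $E$ calibration blocks; take the sign of $\mu_2-\mu_1$ to be its empirical sign
\State For each of these blocks, deposit mass $\lambda$ at its mean reward
\For{each of the remaining $B-E$ blocks}
\If{$m<\theta$}
\State Play a calibration block and deposit mass $\lambda$ at its mean reward
\Else
\State A group is closed if \texttt{closing}, $W>0$ and it is not spent; otherwise it is open
\State $m\gets m-\theta$; play a search block at level $w$
\State Apply \eqref{eq:counters}, then split the groups; if no point is alive, exit the loop
\While{the oldest undeposited search block has the same $w'(x)$ at all alive $x$}
\State Deposit that block, with mass $1$ at this common level
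\EndWhile
\EndIf
\EndFor
\State \textbf{Return:} the midpoint of a cell $k$ maximising $p(X_k)$
\end{algorithmic}
\end{algorithm}

\subsection{Upper Bound}
\begin{theorem}\label{thm:upper}
Let $\theta\in(0,1/3]$ and $\varepsilon>0$. There are $\gamma_1>0$, $N_1$ and $B$, depending only on $\theta$ and $\varepsilon$, such that the following holds whenever $\gamma\le\gamma_1$ and $\gamma T\ge N_1$. For every $\eta$, RRS with \texttt{closing} = True and a suitable $E$ satisfies, in every $v\in V(\Delta,\sigma)$,
\[
\Prob_v(F)\le\exp\Big(-\big(\theta(1-\theta)-\varepsilon\big)\frac{\Delta^2}{8\sigma^2}T+\theta\log(1/\eta)\Big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:upper} and has two parts. The probabilistic part shows, up to small errors, that $X$ dies with probability at most $e^{-\gamma nE}$. If $X$ survives with delay at most $\bar d$, decoding fails with probability at most $K^\rho e^{-\gamma n\theta(B-\bar d)}$. The combinatorial part shows that every alive point has delay at most $E/\lambda+O(1)$, whatever the rewards. Balancing the two probabilities gives the theorem.

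\subsection{Lower Bound}
The next bound holds for all values of the parameters. Let $\Phi$ be the standard normal distribution function and let $J=\lceil1/2\eta\rceil-1$.
\begin{theorem}\label{thm:lower}
If a policy has $\Prob_v(F)\le\delta<1$ in every $v\in V(\Delta,\sigma)$ with $N(0,\sigma^2)$ noise, then
\[
\frac{\Delta\sqrt T}{2\sigma}\ \ge\ \Phi^{-1}(1-\delta)+\Phi^{-1}(1-\delta/J).
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}. Like \citet{lpb}, we compare $J$ environments with a flat one. Under their flat environment, some answer is given with probability about $1/J$. Ours is flat on $(0,1]$, midway between the two means, and belongs to $V(\Delta,\sigma)$. The policy must be correct there too, so some answer has probability at most $\delta/J$.

Theorem~\ref{thm:lower} shows that the minimax failure probability tends to one for $\beta<1$. This covers the whole small budget regime of \citet{lpb}, which ends at $\beta\approx0.2$. Above $\beta=1$, our two bounds meet.

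\begin{corollary}\label{cor:exact}
Uniformly over $\eta^{1/3}\le\delta\le1/2$, we have $T^*(\eta,\delta)=(1+o(1))\,T_0(\eta,\delta)$. For fixed $\beta\in(1,3]$ and $T$ as in \eqref{eq:beta},
\[
\inf_\pi\sup_{v\in V(\Delta,\sigma)}\Prob_{\pi,v}(F)=\eta^{\frac{(\beta-1)^2}{4\beta}+o(1)} .
\]
\end{corollary}
With known means, search blocks at the true level $w=z$ attain the power $(\sqrt\beta-1)^2$ on this range (Appendix~\ref{app:finish}). The power in Corollary~\ref{cor:exact} is smaller by the factor $(1+\beta^{-1/2})^2/4$. Thus unknown means leave the critical budget unchanged, but reduce the exponent immediately above it.

\section{Large Budget}
For larger budgets, we can take all the reference samples at the start and never close a group.
\begin{theorem}\label{thm:large}
Let $\theta\in(0,1/2]$ and $\varepsilon>0$. If $\gamma$ is small enough and $\gamma T$ is large enough in terms of $\theta$ and $\varepsilon$, then RRS with \texttt{closing} = False and suitable $B,E$ satisfies, for every $\eta$ and $v\in V(\Delta,\sigma)$,
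\[
\Prob_v(F)\le\exp\Big(-\big(\theta(1-\theta)-\varepsilon\big)\frac{\Delta^2}{8\sigma^2}T+\frac\theta{1-\theta}\log(1/\eta)\Big).
\]
\end{theorem}
The coefficient of $\log(1/\eta)$ is larger than in Theorem~\ref{thm:upper}, and this bound does not meet Theorem~\ref{thm:lower} at any finite $\beta>1$. Taking the better of the two upper bounds leaves only a small gap.
\begin{corollary}\label{cor:all}
Uniformly over $0<\delta\le1/2$, we have $1-o(1)\le T^*(\eta,\delta)/T_0(\eta,\delta)\le1.09+o(1)$. The ratio tends to one if also $L_\delta/L_\eta\to\infty$.
\end{corollary}

\section{Adaptive Algorithms}
The algorithm SHA of \citet{lpb} is near optimal in both of their regimes without knowing $\Delta$. At the level of exact exponents this is impossible. Obstructions of a similar kind are known in best arm identification \citep{cl,degenne}.
\begin{theorem}\label{thm:adapt}
Let $0<\Delta_0\le\Delta$. Suppose that a policy fails with probability at most $\delta_0<1$ in every environment of $V(\Delta_0,\sigma)$ with $N(0,\sigma^2)$ noise. Then there is a Gaussian $v\in V(\Delta,\sigma)$ with
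\[
(1-\delta_0)\log\frac1{\Prob_v(F)}\le\Big(\frac{2\Delta}{\Delta_0}-1\Big)^2\Big(\frac{\Delta_0^2T}{8\sigma^2}-(1-\delta_0)\log J+\log2\Big)+\log2 .
\]
\end{theorem}
The proof is in Appendix~\ref{app:adapt}. Let $\beta_0$ and $\beta$ correspond to $\Delta_0$ and $\Delta$ through \eqref{eq:beta}. If $\delta_0\to0$, the power of $\eta$ achieved at $\beta$ is at most $(2\sqrt{\beta/\beta_0}-1)^2(\beta_0-1)$. For example, a policy that succeeds at $\beta_0=1.05$ has power below $0.29$ at $\beta=3$, where the optimum is $1/3$. A policy that succeeds at every $\beta_0>1$ has power zero at every $\beta$.

\section{Discussion}
For weak jumps, $T_0(\eta,\delta)$ is the optimal budget when $\delta\ge\eta^{1/3}$, and is within $9\%$ of it otherwise. We have not proved that $T_0$ is exact for $\delta<\eta^{1/3}$. The obstacle is the last step of Lemma~\ref{lem:delay}, which needs $2\rho\le1$. Our upper bounds are also asymptotic in $\Delta/\sigma$. RRS is a construction showing what is attainable, and we have not tried to make it practical. The exact exponent at a fixed signal-to-noise ratio remains open.

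\appendix
\section*{APPENDIX}

\section{Explicit Search Block}\label{app:block}
Put $M=\sqrt B+1/\theta$, $\alpha=1/\lceil2B(4M+3)\rceil$ and $\mathcal C=\alpha\mathbb Z\cap[-1,1]$. A bar denotes an average over the $n$ rounds of a block.

For a group $G=[l,r)$, let $\phi_G$ equal $-1$ on $[0,l]$, equal $1$ on $[r,1]$, and be linear in between. For each open $G$ and $c\in\mathcal C$, start the block with a copy $p_{G,c}$ of $p$ on $G$. In terms of the current value of this copy, let
\[
\phi_{G,c}(q)=\int_Gs(q,x)\,p_{G,c}(x)\,dx\Big/\int_Gp_{G,c}(x)\,dx .
\]
This is continuous in $q$, and agrees with $\phi_G$ outside $(l,r)$.

A \emph{move} is a pair $(q,\chi)$, where $q\in[0,1]$ and $\chi$ is a probability vector supported on the groups whose closure contains $q$. The moves form a path from $q=0$ to $q=1$, with $\chi$ sliding from one group to the next at each boundary. For every $c\in\mathcal C$ we use the following \emph{tests}, which are functions of the move:
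\[
c+\phi_G(q)\quad(G\text{ closed}),\qquad (1-\chi_G)(c+\phi_G(q))\ \text{ and }\ c+\phi_{G,c}(q)\quad(G\text{ open}).
\]
Every test is continuous and at most $2$ in absolute value. It is non-positive at $q=0$ and non-negative at $q=1$. Each test $\psi$ has a score $R_\psi$, which is zero at the start of the block. Round $t$ proceeds as follows.
\begin{enumerate}
\item Let $(q_t,\chi_t)$ be the first move with $\sum_\psi(R_\psi)_+\,\psi(q_t,\chi_t)=0$. It exists by the intermediate value theorem. Write $\psi_t=\psi(q_t,\chi_t)$.
\item If $q_t$ is strictly inside a closed group $H$, toss a $\pm1$ coin with mean $\phi_H(q_t)$. Let $\tilde q_t$ be the right end of $H$ on $+1$ and the left end on $-1$, and let $\nu_{H,t}$ be the coin minus its mean. Otherwise let $\tilde q_t=q_t$. All other $\nu_{H,t}$ are zero.
\item Query $\tilde q_t$, and put $u_t=Y_t-w$ and $s_t(x)=s(\tilde q_t,x)$. Add $\psi_tu_t$ to every $R_\psi$.
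\item For each open $G$ and $c\in\mathcal C$, put $\phi=\phi_{G,c}(q_t)$ and $\kappa=(c+\lambda\phi)/\theta$, and update
\[
p_{G,c}(x)\gets p_{G,c}(x)\Big(1+(s_t(x)-\phi)\,\mathrm{clip}\big(2\gamma\lambda(u_t-\kappa)\big)\Big).
\]
Here clip is projection onto $[-1/4,1/4]$. The update preserves positivity and $\int_Gp_{G,c}$.
\end{enumerate}
The block then reports the following.
\begin{itemize}
\item The activities are $A_G=\overline{\chi_G}$ for open $G$ and $A_G=\overline{1-\phi_G(q)^2}\le\overline{\chi_G}$ for closed $G$. Hence $\sum_GA_G\le1$.
\item For closed $G$, $b_G$ is a point of $\alpha\mathbb Z\cap[0,1]$ nearest to $\overline{\nu_Gu}/A_G$, or zero if $A_G=0$.
\item The estimates are $w'(x)=w+c(x)$, where $c(x)=\alpha\big\lfloor\lambda(\bar u-\overline{s(x)})/\alpha\big\rfloor$.
\item The new weight is $p'(x)=p_{G,c(x)}(x)$ if $x$ lies in an open group $G$ and $c(x)\in\mathcal C$. Otherwise $p'(x)=p(x)$.
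\end{itemize}
The function $c(\cdot)$ is non-decreasing and right-continuous, with at most $2/\alpha+1$ jumps. So groups remain half-open intervals, and there are at most $1+B(2/\alpha+1)$ of them. Also $\int p'\le(|\mathcal C|+1)\int p$.

\section{Proofs For the Upper Bounds}\label{app:upper}
In this appendix $C$ denotes a constant depending only on $\theta$ and $B$. We assume that $\gamma$ is small enough, and $\gamma n$ large enough, in terms of $\theta$ and $B$. By Appendix~\ref{app:block}, the number of groups, the number of tests and $\int p$ are all at most $C$.

\subsection{Bounding the Delay}
\begin{lemma}\label{lem:delay}
Let $\theta\le1/3$ and \texttt{closing} = True. For every sequence of rewards, every alive point has $d\le E/\lambda+5/\theta$ at all times.
\end{lemma}
\begin{proof}
At any time, let $\tau_0$ and $\tau$ count the calibration and search blocks so far, and let $a$ count the deposited search blocks. Put $Z=\theta\tau-\lambda\tau_0$. The reservoir has mass $m=a-Z\ge0$. Call a calibration block \emph{extra} if it is not one of the first $E$.

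\emph{One point.} Call the term subtracted in $\dot W$ the repayment. For a closed group it lies in $[A_G,A_G/\theta]$, by Cauchy--Schwarz and convexity. The debt rises only when $W\le0$ and falls only when $W>0$, so
\begin{equation}\label{eq:W}
\rho-1/\theta\le W\le\rho .
\end{equation}
Since $(1-b)^2/\theta+b^2/\lambda\ge1$, in a search block a point of $G$ has
\begin{equation}\label{eq:dd}
\lambda\dot d\le\ind\{G\text{ closed}\}\,b_G^2A_G-\frac\lambda\theta\sum_{H\ne G\text{ closed}}b_H^2A_H .
\end{equation}
This is at most $\theta$ times the repayment. By \eqref{eq:W}, the repayments in the first $j$ search blocks total at most $\rho j+1/\theta$. Those blocks therefore add at most $\theta\rho j+1$ to $\lambda d$. In particular,
\begin{equation}\label{eq:one}
\lambda d\le\lambda\tau_0+\theta\rho\tau+1 .
\end{equation}
Note also that $d$ rises by at most $1$ per block. It rises only in calibration blocks and when the point's group is closed.

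\emph{Two points.} Suppose that the estimates of $x$ and $x'$ first differ in search block $j$. In every later search block they lie in different groups $G$ and $G'$. By \eqref{eq:counters} and \eqref{eq:dd}, in such a block
\begin{align*}
\dot\Lambda(x')-\lambda\dot d(x)&\ge\theta(1-A_{G'})+\ind\{G'\text{ closed}\}\Big((1-b_{G'})^2+\frac\lambda\theta b_{G'}^2\Big)A_{G'}\\
&=\theta-\lambda\dot W(x')-\theta A_{G'}\ind\{G'\text{ spent}\}.
\end{align*}
Let $U'$ be the sum of $A_{G'}\ind\{G'\text{ spent}\}$ over the search blocks after the $j$th, and define $U$ likewise for $x$. Sum the display, use \eqref{eq:W}, and account for the first $j$ search blocks and the calibration blocks. This gives
\[
\Lambda(x')-\lambda d(x)\ge\theta(\tau-j)-\frac\lambda\theta-\theta U'-(\theta\rho j+1)-\lambda\tau_0=Z-\rho j-\theta U'-\frac1\theta .
\]
So, as long as $x'$ is alive,
\begin{equation}\label{eq:two}
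\lambda d(x)\le E+1/\theta+\rho j+\theta U'-Z .
\end{equation}

\emph{Claim: at the start of each extra calibration block, every alive point has $\lambda d\le E+1/\theta+2$.} Fix such a block and assume the claim for the earlier ones. Call an earlier search block \emph{critical} if, at its start, some alive point is spent.

\emph{Step 1.} At the start of a critical block, $Z$ is non-negative and at least all of its earlier values.

If there has been no extra calibration, then $\tau_0=E$ and \eqref{eq:one} reads $\lambda d\le E+\rho Z+1$. So $Z>0$. Moreover $Z$ was non-positive during the first $E$ blocks and has increased since.

Otherwise, consider the most recent extra calibration block, and let $a_0$ be the value of $a$ at that time. All values of $Z$ until then were at most $a_0$. Just after that block, $Z>a_0-\theta-\lambda=a_0-1$. By the induction hypothesis, the spent point's delay has risen by at least $2/\theta-2\ge1/\theta+1$ since that block began. So at least $1/\theta$ search blocks have followed it, each raising $Z$ by $\theta$. Hence $Z>a_0\ge0$, which proves Step 1.

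It follows that $Z\ge\theta N$ at the start of a critical block, where $N$ is the number of earlier critical blocks.

\emph{Step 2.} Let $x,x'$ be alive now, with first disagreement in search block $j$. Then $\theta U\le\rho j$ and $\theta U'\le\rho j$.

Indeed, consider the start of a search block after the $j$th in which $x$ is spent. This block is critical. Only critical blocks have contributed to $U+U'$, and each contributed at most $A_G+A_{G'}\le1$. Hence $Z\ge\theta(U+U')$. Substituting this and $\lambda d(x)\ge E+3/\theta$ into \eqref{eq:two} gives $\theta U\le\rho j-2/\theta$. After the block, $\theta U\le\rho j$. No other block changes $U$, and the argument for $U'$ is symmetric.

\emph{Step 3.} At the start of our calibration block, $m=a-Z<\theta$. This forces $a<\tau$, since $a=\tau$ would give $m\ge\lambda\tau_0\ge\theta$. By the deposit rule, the alive points agree on search blocks $1,\dots,a$ but not on block $j=a+1$. So each alive $x$ has an alive $x'$ with which it first disagrees in block $j$. We have $Z>j-2$, so \eqref{eq:two} and Step 2 give
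\[
\lambda d(x)\le E+1/\theta+2+(2\rho-1)j .
\]
Since $\rho\le1/2$, the claim follows.

The claim shows that no alive point is spent at the start of an extra calibration block. The same is true of the first $E$ blocks, and closed groups are never spent. So the delay of an alive point rises only when it is not spent. Hence $\lambda d\le E+3/\theta+1$, which implies the lemma.
\end{proof}

\subsection{One Block}
From now on we condition on $X$ and work in the model \eqref{eq:model}. A centred $v$ sub-Gaussian variable $\xi$ has $\Ex\xi^2\le v$ and $\Ex e^{t\xi^2/2v}\le(1-t)^{-1/2}$ for $0\le t<1$ \citep[Chapter 2]{wainwright}. Call a block \emph{regular} if $|\bar\xi|\le\sqrt B$ and $\overline{\xi^2}\le4/\gamma$. By Chernoff bounds, a block is irregular with probability at most
\begin{equation}\label{eq:reg}
2e^{-\gamma nB}+(\sqrt2e^{-2})^n\le3e^{-\gamma nB}.
\end{equation}
In a calibration block, $w'-z=\bar\xi$. Applying the moment bound to $\bar\xi$ with $t=1-1/(2B^2)$ gives
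\begin{equation}\label{eq:cal}
\Ex\big[\ind\{\text{regular}\}\,e^{\gamma n(z-w')^2}\big]\le\sqrt2B\,e^{\gamma n/2B}\le e^{\gamma n/B}.
\end{equation}
The next lemma is the analogue for a search block. We use the case $\iota=0$ to show that $X$ stays alive, and the case $\iota=1$ to show that $p(X)$ grows.

\begin{lemma}\label{lem:block}
Consider a search block with $|z-w|\le M$, and let $\dot\Lambda$, $\dot S$ and $w'$ refer to the point $X$. If the block is regular, then $|z-w'|\le M$. Moreover, for $\iota\in\{0,1\}$ and conditionally on the past,
\[
\Ex\bigg[\ind\{\text{regular}\}\Big(\frac{p'(X)}{p(X)}\Big)^{-\iota\rho}\exp\Big(\gamma n\Big\{\dot\Lambda+\iota\theta\dot S+\frac{(z-w')^2}\lambda-\rho(z-w)^2\Big\}\Big)\bigg]\le e^{\gamma n/B}.
\]
\end{lemma}
\begin{proof}
Let $G$ be the group of $X$. Put $\zeta=z-w$ and $s_t=s_t(X)$, so that $u_t=\zeta+s_t+\xi_t$. In a regular block, $|z-w'|=|\zeta-c(X)|\le\theta M+\lambda\sqrt B+\alpha\le M$. In particular $|c(X)|\le2M$.

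\emph{The tests.} We have $(R+r)_+^2\le R_+^2+2R_+r+r^2$ for all real $R,r$. By the choice of move, $\sum_\psi(R_\psi)_+^2$ therefore rises by at most $Cu_t^2$ in round $t$. In a regular block $\overline{u^2}\le C/\gamma$, so every test satisfies
\begin{equation}\label{eq:test}
\overline{\psi u}\le C/\sqrt{\gamma n}\le\alpha .
\end{equation}

\emph{One round.} Fix $c\in\alpha\mathbb Z$ with $|c|\le2M$, and a number $b_H\in\alpha\mathbb Z\cap[0,1]$ for each closed $H$. These are guesses for the values that the block will report, and there are at most $C$ choices of them. Define $\psi_t$, $D_t$ and $g_t^0$ by the following table, in which all functions are evaluated at the move of round $t$.
\[
\begin{array}{l|c|c|c}
\text{case}&\psi_t&D_t&g^0_t\\\hline
|c|>1&0&0&0\\
|c|\le1,\ G\text{ closed}&c+\phi_G&0&(c+\phi_G)^2\\
|c|\le1,\ G\text{ open},\ \iota=0&(1-\chi_G)(c+\phi_G)&0&(1-\chi_G^2)(c+\phi_G)^2\\
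|c|\le1,\ G\text{ open},\ \iota=1&c+\phi_{G,c}&s_t-\phi_{G,c}&(c+\phi_{G,c})^2+\theta(1-\phi_{G,c}^2)
\end{array}
\]
Let $\kappa_t=(c+\lambda\phi_{G,c})/\theta$ in the last case and $\kappa_t=0$ otherwise. Put
\begin{align*}
h_t&=\psi_t+\sum_{H\text{ closed}}(\ind\{H=G\}-b_H)\nu_{H,t},\qquad k_t=h_t+\theta D_t,\\
Q_t&=\Big(1+D_t\,\mathrm{clip}\big(2\gamma\lambda(u_t-\kappa_t)\big)\Big)^{-\rho}\exp\big(-2\gamma\{h_tu_t+(\zeta-c)(u_t-s_t)\}\big).
\end{align*}
All coefficients here are bounded by $C$. Taylor expansion, with $\rho\lambda=\theta$, gives
\begin{align*}
Q_t={}&1-2\gamma(k_t+\zeta-c)u_t+2\gamma(\zeta-c)s_t+2\gamma\theta\kappa_tD_t\\
&+2\gamma^2\xi_t^2\big((k_t+\zeta-c)^2+\theta\lambda D_t^2\big)+\mathrm{Rem}_t,
\end{align*}
where $|\mathrm{Rem}_t|\le C(\gamma^2+\gamma^2|\xi_t|+|\gamma\xi_t|^3)e^{C|\gamma\xi_t|}$. This bound also covers clipping, which occurs only when $|\gamma\xi_t|\ge1/10$. Since $\sqrt\gamma\,\xi_t$ is $1/2$ sub-Gaussian, $\Ex|\mathrm{Rem}_t|\le C\gamma^{3/2}$.

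Let $\Ex_t$ denote expectation over the coin and noise of round $t$, given the past. Using $\Ex\xi_t=0$ and $\Ex\xi_t^2\le1/(2\gamma)$, we obtain
\begin{equation}\label{eq:round}
\Ex_tQ_t\le\exp\big(-\gamma(\zeta^2-c^2+g_t)+C\gamma^{3/2}\big),
\end{equation}
where $g_t=\Ex_t\big[2k_t(c+s_t)-k_t^2-\theta\lambda D_t^2-2\theta\kappa_tD_t\big]$.

We now compute $g_t$. At most one coin is tossed, and $\nu_{H,t}$ has mean $0$ and variance $1-\phi_H^2$. If $G$ is closed then $s_t=\phi_G+\nu_{G,t}$. If $G$ is open then $s_t$ does not depend on the coin, and $s_t=\phi_G=\pm1$ whenever $\chi_G<1$. It follows that
\begin{equation}\label{eq:g}
g_t=g_t^0+\ind\{G\text{ closed}\}(1-b_G^2)(1-\phi_G^2)-\sum_{H\ne G\text{ closed}}b_H^2(1-\phi_H^2).
\end{equation}
To check the last case of the table, write $\phi=\phi_{G,c}$. The terms not involving the coin are
\[
(c+\phi+D_t)^2-\lambda^2D_t^2-\theta\lambda D_t^2-2(c+\lambda\phi)D_t=(c+\phi)^2+\theta(D_t^2+2\phi D_t),
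\]
and $D_t^2+2\phi D_t=s_t^2-\phi^2=1-\phi^2$.

\emph{The whole block.} By \eqref{eq:round}, the product $\Pi=\prod_tQ_te^{\gamma(\zeta^2-c^2+g_t)}$ has expectation at most $e^{Cn\gamma^{3/2}}$. Suppose that the block is regular and the guesses are right, so that $c=c(X)$ and the $b_H$ are the reported values. Then
\begin{equation}\label{eq:Pi}
\Pi=\Big(\frac{p'(X)}{p(X)}\Big)^{-\iota\rho}\exp\Big(\gamma n\big\{\bar g-2\overline{hu}+\zeta^2-c^2-2(\zeta-c)(\bar u-\bar s)\big\}\Big).
\end{equation}
We bound the expression in braces in three parts.

First, $(c+\phi)^2-\theta\phi^2+\rho c^2=(c+\lambda\phi)^2/\lambda\ge0$ for every $\phi$. In each case of the table this yields
\[
\overline{g^0}\ge\theta(1-A_G)+\iota\theta\dot S-\rho c^2 .
\]
In the first case the right side is at most $\theta-\rho<0$. In the third we use $1-\chi_G^2\ge1-\chi_G$, and $\phi_G^2=1$ when $\chi_G<1$. Also $-2\overline{\psi u}\ge-2\alpha$ by \eqref{eq:test}.

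Second, consider the coin terms of $\bar g-2\overline{hu}$. By \eqref{eq:g} and the definition of $b_H$, a closed $H\ne G$ contributes
\[
2b_H\overline{\nu_Hu}-b_H^2A_H\ge(b_H^2-\alpha)A_H .
\]
If $G$ is closed, it contributes $(1-b_G^2)A_G-2(1-b_G)\overline{\nu_Gu}\ge((1-b_G)^2-\alpha)A_G$.

Third, $|\bar u-\bar s-c/\lambda|\le2\alpha$ and $|\zeta-c|\le M$, so
\[
\zeta^2-c^2-2(\zeta-c)(\bar u-\bar s)\ge\frac{(\zeta-c)^2}\lambda-\rho\zeta^2+\rho c^2-4M\alpha .
\]
Adding the three parts, the braces in \eqref{eq:Pi} are at least those in the lemma minus $(4M+3)\alpha$, and $(4M+3)\alpha\le1/(2B)$. Summing over the guesses bounds the expectation in the lemma by $C\exp(Cn\gamma^{3/2}+\gamma n/2B)\le e^{\gamma n/B}$.
\end{proof}

\subsection{The Failure Probability}
\begin{lemma}\label{lem:fail}
Let $\theta\le1/2$, and suppose that every point alive at the end of RRS always has $d\le\bar d$. Then
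\[
\Prob_v(F)\le Ce^{\gamma n}\big(e^{-\gamma nE}+K^\rho e^{-\gamma n\theta(B-\bar d)}\big).
\]
\end{lemma}
\begin{proof}
The estimated sign of $\mu_2-\mu_1$ is wrong with probability at most $e^{-\gamma nE}$. At this cost, we may analyse the version of RRS that is given the right sign, for which \eqref{eq:model} holds. Irregular blocks cost at most $3Be^{-\gamma nB}$ by \eqref{eq:reg}.

Stop the process at the end of the first block in which $X$ dies, before any further deposits. After $i$ blocks, let
\[
\Psi_i=\sum_{\text{calibration}}(z-w')^2+\sum_{\text{search}}\Big(\frac{(z-w'(X))^2}\lambda-\rho(z-w)^2\Big),
\]
where each term uses the values for its own block. By convexity, depositing mass $m'$ at $w'$ raises $m(z-w)^2$ by at most $m'(z-w')^2$. A withdrawal lowers it by $\theta(z-w)^2$. While $X$ is alive, a search block can only be deposited at its level $w'(X)$. Hence $\lambda\Psi_i\ge m(z-w)^2\ge0$.

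The level $w$ is a convex combination of deposited levels. By induction, $|z-w|\le M$ as long as all blocks are regular. Thus \eqref{eq:cal} and Lemma~\ref{lem:block} show that, for $\iota\in\{0,1\}$, the stopped process
\[
\ind\{\text{blocks }1,\dots,i\text{ regular}\}\;p(X)^{-\iota\rho}\exp\big(\gamma n\{\Lambda(X)+\iota\theta S(X)+\Psi_i-i/B\}\big)
\]
is a non-negative supermartingale starting at $1$.

Taking $\iota=0$, the probability that all blocks are regular and $X$ dies is at most $e^{-\gamma n(E-1)}$. Let $\mathcal E$ be the event that all blocks are regular and $X$ survives. On $\mathcal E$, the final counters of $X$ satisfy $\Lambda+\theta S=\theta(B-d)\ge\theta(B-\bar d)$. Taking $\iota=1$ gives
\[
\Ex\big[\ind\{\mathcal E\}\,p(X)^{-\rho}\big]\le e^{\gamma n}e^{-\gamma n\theta(B-\bar d)} .
\]

By \eqref{eq:model}, the queries and rewards depend on $X_1,\dots,X_K$ only through $X$. Given $X$, the queries and the rewards, the other $X_k$ are still uniform on their cells. By Markov's inequality and a union bound, one of them has $p(X_k)\ge p(X)$ with conditional probability at most
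\[
\min\Big\{1,\frac{K\int p}{p(X)}\Big\}\le C\Big(\frac K{p(X)}\Big)^\rho ,
\]
as $\rho\le1$. Otherwise RRS returns the midpoint of the cell of $x^*$, which is within $1/(2K)<\eta$ of $x^*$. Adding these probabilities proves the lemma.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:large}}\label{app:finish}
Take $B=\lceil14/\varepsilon\rceil$. Note that $K\le1/\eta$ and $T-2B\le nB\le T$.

For Theorem~\ref{thm:upper}, put $E_0=\theta\lambda B-\theta L_\eta/(\gamma n)$. If $E_0\le0$, the claimed bound is at least one for large $T$. Otherwise take $E=\lceil E_0\rceil$. By Lemma~\ref{lem:delay} we may use $\bar d=E/\lambda+5/\theta$, and then
\[
\theta(B-\bar d)-\frac{\rho L_\eta}{\gamma n}=\frac{E_0}\lambda-\rho E-5\ge E_0-6 .
\]
Lemma~\ref{lem:fail} gives $\Prob_v(F)\le C\exp(-\theta\lambda\gamma nB+\theta L_\eta+7\gamma n)$. Since $7\gamma n\le\varepsilon\gamma T/2$, the theorem follows for large $\gamma T$.

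For Theorem~\ref{thm:large}, take $E=\lceil\theta B\rceil$. The initial mass $\lambda E\ge\theta(B-E)$ pays for all the remaining blocks, so there is no extra calibration. No group is closed, so every point ends with $d=E$. Lemma~\ref{lem:fail} gives $\Prob_v(F)\le C\exp(-\theta\lambda\gamma nB+\rho L_\eta+2\gamma n)$, which suffices. \qed

\medskip
If the means are known, play $B$ search blocks at level $w=z$ with all groups open, and ignore the reservoir and the notion of being alive. Then $\Psi_i\ge0$ and $\Lambda+\theta S=\theta B$. The case $\iota=1$ above bounds the failure probability by $K^\rho e^{-(\theta-\varepsilon)\gamma T}$. Choosing $\lambda=\beta^{-1/2}$ gives the power $(\sqrt\beta-1)^2$ quoted in Section~\ref{sec:moderate}.

\section{Proofs For the Lower Bound and the Corollaries}\label{app:lower}
\subsection{Proof of Theorem \ref{thm:lower}}
Let $v_0$ have $x^*=0$ and $(\mu_1,\mu_2)=(-\Delta,0)$. For $1\le j\le J$, let $v_j$ have $x^*=2\eta j<1$ and $(\mu_1,\mu_2)=(-\Delta/2,\Delta/2)$. The mean rewards of $v_0$ and $v_j$ differ by exactly $\Delta/2$ at every action.

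Under $v_0$, the log-likelihood ratio $\log(d\Prob_{v_j}/d\Prob_{v_0})$ is therefore a sum of $T$ terms, each with conditional law $N(-\gamma,2\gamma)$ given the past. Whatever the policy, it is $N(-\gamma T,2\gamma T)$ under $v_0$, and likewise $N(\gamma T,2\gamma T)$ under $v_j$. By the Neyman--Pearson lemma, every event $\mathcal A$ satisfies
\[
\Prob_{v_0}(\mathcal A)\ge\Phi\big(\Phi^{-1}(\Prob_{v_j}(\mathcal A))-\sqrt{2\gamma T}\big).
\]
The events $\mathcal A_j=\{|\hat x_T-2\eta j|<\eta\}$ are disjoint, and $\Prob_{v_j}(\mathcal A_j)\ge1-\delta$. Each of them is a failure under $v_0$. Hence $\delta\ge J\,\Phi(\Phi^{-1}(1-\delta)-\sqrt{2\gamma T})$. Since $\sqrt{2\gamma T}=\Delta\sqrt T/2\sigma$, this rearranges to the claim. \qed

\subsection{Proofs of Corollaries \ref{cor:exact} and \ref{cor:all}}
We have $\Phi^{-1}(1-\delta)=\sqrt{2L_\delta}+O(1)$ uniformly over $\delta\le1/2$, and $\log J=L_\eta+O(1)$. So Theorem~\ref{thm:lower} gives $T^*\ge(1-o(1))T_0$, uniformly in $\delta$.

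For the upper bounds, by passing to subsequences we may assume that $L_\eta/L_\delta$ converges to some $r\in[0,\infty]$. For each fixed $\theta\le1/3$, Theorem~\ref{thm:upper} gives
\[
\gamma T^*\le(1+o(1))\Big(\frac{L_\delta}\theta+\frac{L_\delta+L_\eta}{1-\theta}\Big).
\]
The minimum of the bracket over $\theta\in(0,1)$ is $\gamma T_0$, attained at $\rho=\sqrt{L_\delta/(L_\delta+L_\eta)}$. If $3\le r<\infty$, take $\rho=(1+r)^{-1/2}\le1/2$. If $r=\infty$, take $\theta$ arbitrarily small. This proves the first statement of Corollary~\ref{cor:exact}.

For the second statement, Theorem~\ref{thm:upper} with $\theta=(\beta-1)/2\beta\le1/3$ attains the power $(\beta-1)^2/4\beta$. Conversely, if a power $e>0$ is attained, then Theorem~\ref{thm:lower} gives $\sqrt\beta\ge\sqrt e+\sqrt{1+e}$. This implies $e\le(\beta-1)^2/4\beta$.

For Corollary~\ref{cor:all} it remains to treat $r\le3$. In units of $L_\delta/\gamma$, the budget $T_0$ tends to $t(r)=2+r+2\sqrt{1+r}$. Theorem~\ref{thm:large} with $\theta=2/5$ needs $25/6+25r/9$, and Theorem~\ref{thm:upper} with $\theta=1/3$ needs $9/2+3r/2$. Use the first on $[0,6/23]$ and the second on $[6/23,3]$. Since $t$ is concave, it suffices to compare with $1.09\,t(r)$ at $r=0$, $6/23$ and $3$. The comparisons are $4.17<4.36$, $4.90<4.91$ and $9<9.81$. When $r=0$, Theorem~\ref{thm:large} with $\theta=1/2$ needs $4=t(0)$. \qed

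\section{Proof For Adaptive Algorithms}\label{app:adapt}
We prove Theorem~\ref{thm:adapt}. Put $\gamma_0=\Delta_0^2/8\sigma^2$. For $1\le j\le J$, let $P_j$ be the law of the history and output in the Gaussian environment with $x^*=2\eta j$ and $(\mu_1,\mu_2)=(-\Delta_0/2,\Delta_0/2)$. Let $\bar P$ be their average and let $I=\frac1J\sum_j\mathrm{KL}(P_j,\bar P)$. Fano's inequality gives $I\ge(1-\delta_0)\log J-\log2$.

Let $P^{\mu}$ be the law when $x^*=0$ and $(\mu_1,\mu_2)=(-\mu,0)$. Let $n_0$ be the expected number of plays of the action $0$ under $\bar P$. By the chain rule,
\[
I+\mathrm{KL}(\bar P,P^{\mu})=\frac1J\sum_j\mathrm{KL}(P_j,P^{\mu})=\gamma_0(T-n_0)+\gamma_0n_0\Big(\frac{2\mu}{\Delta_0}-1\Big)^2 .
\]
Taking $\mu=\Delta_0/2$ shows that $\gamma_0n_0\le\gamma_0T-I$. Taking $\mu=\Delta\ge\Delta_0$ then gives
\[
\mathrm{KL}(\bar P,P^{\Delta})\le\Big(\frac{2\Delta}{\Delta_0}-1\Big)^2(\gamma_0T-I).
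\]
The law $P^\Delta$ comes from an environment $v\in V(\Delta,\sigma)$. The event $\{|\hat x_T|\ge\eta\}$ is the failure event under $v$, and it has probability at least $1-\delta_0$ under $\bar P$. By data processing,
\[
\mathrm{KL}(\bar P,P^{\Delta})\ge(1-\delta_0)\log\frac1{\Prob_v(F)}-\log2 .
\]
Combining the last two displays with the bound on $I$ proves the theorem. \qed

\end{document}
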